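# Learning Markov Chains and Bayesian Networks under Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential records are often modelled by a Markov chain or, more generally, by a Bayesian network with a known graph. When an adversary replaces an ε fraction of the records, exponential-time estimators still learn such a model to total variation error O(ε). The known polynomial-time guarantees deteriorate when the model has rare states or rare transitions. We study whether this deterioration is necessary.

For Markov chains it is not. We give a polynomial-time algorithm that learns every finite Markov chain to error O(ε log²(1/ε)), whatever its horizon, state space and transition probabilities. The same guarantee follows for graphical models over a fixed alphabet on a known graph of bounded treewidth.

For general Bayesian networks it is necessary in the statistical query model. If the rarest parent configuration has probability α and ε is sufficiently small, polynomially bounded algorithms lose a factor of nearly α^(−1/2). This matches the exponent in the best known upper bound.

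## 1 Introduction

Many data sets are collections of trajectories. In web analytics, a session is a walk through the pages of a site. In medicine, a patient moves through a sequence of clinical states. In imitation learning, a demonstration lists the states and actions of an expert. The standard model for such data is a Markov chain, fitted by counting transitions.

Some of the records, however, come from bots, faulty devices or malicious contributors. A bad record takes part in a transition count at every time step, so its influence accumulates. Even for $H$ independent coin tosses, an $\varepsilon$ fraction of bad records can move the fitted law by order $\min\{1,\varepsilon\sqrt H\}$ in total variation.

Earlier remedies are of two kinds.

- *Test-based estimators* (Yatracos, 1985; Baraud et al., 2017) achieve error $O(\varepsilon)$ for every Bayesian network on a known graph. They search through exponentially many candidates.
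- *Filtering estimators* (Diakonikolas et al., 2016) run in polynomial time, but need regularity. Consider a binary network whose conditional probabilities lie in $[c,1-c]$ and whose parent configurations have probability at least $\alpha$. Cheng et al. (2018) obtain error $\tilde O(\varepsilon/(\alpha c))$, and Cheng and Lin (2021) improve it to $\tilde O(\varepsilon/\sqrt{\alpha c})$. Both require that $\alpha$ is not too small relative to $\varepsilon$. For Ising models, Diakonikolas et al. (2021) work under Dobrushin's condition.

A single very rare state or transition makes the bounds for Bayesian networks vacuous. Even for *independent* bits, a nearly optimal guarantee without regularity is recent: Arulandu et al. (2025) obtain $O(\varepsilon\log(1/\varepsilon))$. These results leave the following question open.

> Can a graphical model with known structure be learned to error $\tilde O(\varepsilon)$ in polynomial time, with no assumption on its parameters?

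We answer yes for Markov chains, and for bounded treewidth over a fixed alphabet. For general Bayesian networks we answer no, in the statistical query (SQ) model.

The algorithm alternates between fitting and filtering. It fits a chain by counting. It then considers additive martingales of the fitted chain whose remaining variance is at most one *from every state*. This condition is convex, and it puts rare and common parts of the state space on the same scale. The algorithm maximizes a Huber-type objective over these martingales and deletes a trajectory on which the maximizer is large.

Three lines of work are closest to ours.

- For independent bits, our test class is essentially the semidefinite class of Arulandu et al. (2025). Related relaxations appear in learning from untrusted batches (Chen et al., 2020). The state-wise constraints, the objective and the analysis for dependent data are what we add.
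- Rohatgi et al. (2025) study horizon dependence under misspecification and prove hardness for autoregressive linear models. Our lower bound concerns explicit probability tables, which are trivial to learn from clean data.
- The lower bound follows the moment-matching principle of Diakonikolas et al. (2017). Their gaps for Gaussians are logarithmic in $1/\varepsilon$, whereas ours is a power of $1/\varepsilon$.

The paper makes three contributions.

(a) We learn arbitrary Markov chains to error $O(\varepsilon\log^2(1/\varepsilon))$ in polynomial time. We know of no earlier polynomial-time guarantee for this class that depends on $\varepsilon$ alone.

(b) We deduce the same bound for bounded treewidth. This includes Ising models on a known tree at any temperature and with any external field.

(c) We show that the factor $\alpha^{-1/2}$ for general networks is essentially unavoidable for efficient SQ algorithms.

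| Scope | Result | Message |
|---|---|---|
| Role of the scores | Theorem 1 | outliers carry a constant share of a large total score |
| | Theorem 2 | a small total score certifies the fitted chain |
| Learning guarantee | Theorem 3 | error $O(\varepsilon\log^2(1/\varepsilon))$ for every chain |
| | Corollary 1 | the same for bounded treewidth |
| Computational limit | Theorem 4, Corollary 2 | no such guarantee for general networks |

*Table 1: Summary of the results.*

Section 2 sets up the problem, Section 3 presents the method, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the supplement.

**Notation.** For a finite measure $\nu$, we write $\nu[f]=\int f\,d\nu$ and $|\nu|$ for its mass. We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $d_{\rm TV}$ for total variation distance. The letter $C$ denotes an absolute constant whose value may change between occurrences. Numbered constants are fixed. The symbol $\tilde O$ hides powers of $\log(1/\varepsilon)$.

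## 2 Preliminary

### 2.1 Data Description

We are given a directed multigraph with $m$ edges. Its vertices, called *states*, lie in layers $0,\dots,H$, and layer $0$ consists of a single root $o$. An edge $e$ leads from a state $e^-$ to a state $e^+$ in the next layer. Each state $a$ outside the last layer has a nonempty set $E(a)$ of outgoing edges.

A *trajectory* is a path $x=(e_1,\dots,e_H)$ from the root. We write $a_t=e_t^-$, which is determined by $e_1,\dots,e_{t-1}$. A *chain* $P$ assigns a probability vector $(P_e)_{e\in E(a)}$ to each nonterminal state, and $P(x)=\prod_tP_{e_t}$.

A time-inhomogeneous Markov chain with $k$ states is a chain with $m\le Hk^2$. A product distribution is a chain of *width one*, meaning that each layer has a single state.

### 2.2 Trajectory Outliers

We use the strong contamination model. First, $N$ independent trajectories are drawn from $P$. An adversary inspects them and replaces at most $\varepsilon N$ by trajectories of its choice. We call the unreplaced trajectories *clean* and the inserted ones *outliers*. Thus the adversary both deletes and inserts records.

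### 2.3 Learning Problem

Given the graph, $\varepsilon$ and the contaminated sample, we want a chain $Q$ for which $d_{\rm TV}(P,Q)$ is small. The distance is between laws of whole trajectories, so it controls every bounded function of a trajectory. Error of order $\varepsilon$ is unavoidable already for $H=1$.

### 2.4 Challenges

First, outliers can dominate states that matter. Suppose each step is uniform on about $2/\varepsilon$ states and all outliers follow one path. They form the majority at every state of that path after the root. Yet a clean trajectory meets the path about $\varepsilon H/2$ times, so these states cannot be ignored.

Second, tests must be normalized using the fitted chain, which may be far from $P$. Clean trajectories can then have very large test values. The usual filtering argument, which relies on light tails of the clean data, does not apply.

Third, total variation is not comparable to a weighted Euclidean distance between parameters. Small errors along a trajectory add in squares, while errors on disjoint branches add linearly.

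## 3 Martingale Filtering Approach

### 3.1 Framework

The algorithm keeps a subset of the sample. Let $\nu$ give mass $1/N$ to each retained trajectory. Write $\nu(e)$ and $\nu(a)$ for the mass passing through an edge and a state. The *fitted chain* is
$$Q_e=\nu(e)/\nu(e^-),$$
with uniform transitions at unvisited states. By induction over the layers, $Q$ and $\nu/|\nu|$ have the same edge marginals.

For a function $g$ on the edges, let $U_g(a)$ be its expected future sum under $Q$. That is, $U_g=0$ on the last layer and
$$U_g(a)=\sum_{e\in E(a)}Q_e\big(g_e+U_g(e^+)\big).$$

Let $\mathbb B$ be the set of families $v=(v_e)$ of vectors in $\mathbb R^m$ with $\|v_e\|\le1$ for every edge. Our *test class* is
$$\mathcal V=\Big\{v\in\mathbb B:\ \sum_{e\in E(a)}Q_ev_e=0\ \text{ and }\ U_{\|v\|^2}(a)\le1\ \text{ for every nonterminal }a\Big\}.\tag{1}$$
For $v\in\mathbb B$, put
$$F_v(x)=\Big\|\sum_{t}v_{e_t}\Big\|,\qquad V_v(x)=\sum_t\|v_{e_t}\|^2 .$$
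Fix a unit vector $\mathbf u$. We call $v$ *scalar* if every $v_e$ is a multiple of $\mathbf u$, and we then identify $v_e$ with a real number.

The class controls its own quadratic variations, as the next lemma shows with $g_e=\|v_e\|^2$.

**Lemma 1.** *Suppose $0\le g_e\le1$ for all $e$ and $U_g(a)\le1$ for all $a$. Then there is a scalar $v'\in\mathcal V$ such that $\sum_tg_{e_t}\le1+2F_{v'}(x)$ for every trajectory $x$.*

**Remark 1.** Condition (1) is the bounded mean oscillation condition of martingale theory (Garsia, 1973). The Markov property reduces it to one constraint per state.

### 3.2 Score Function

Set $R=256\lceil\log(1/\varepsilon)\rceil$ and
$$\varphi(s)=\begin{cases}s,&0\le s\le R^2,\\ 2R\sqrt s-R^2,&s>R^2.\end{cases}$$
The map $y\mapsto\varphi(\|y\|^2)$ is the loss of Huber (1964). We choose $v\in\mathcal V$ that maximizes
$$\Phi(v)=\nu\big[\varphi(F_v^2)-V_v\big]\tag{2}$$
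up to additive error $\varepsilon^2/H^4$. The *score* of a trajectory is
$$\tau(x)=(F_v(x)-R)_+ .\tag{3}$$

**Remark 2.** The linear growth of the score is important. Every test sums to zero over the retained data, so any drift of the clean trajectories is balanced by the outliers in first moment. A linear score lets us charge deleted clean trajectories to deleted outliers, even at states where the outliers are the majority.

### 3.3 Computation

Let $M=(\langle v_e,v_{e'}\rangle)$ be the Gram matrix of $v$. Both $F_v(x)^2$ and $V_v(x)$ are linear in $M$. Since $\varphi$ is concave, (2) is concave in $M$.

Let $q_a\in\mathbb R^m$ equal $Q$ on $E(a)$ and zero elsewhere. The constraints (1) become
$$M\succeq0,\qquad M_{ee}\le1,\qquad Mq_a=0,\qquad U_{\operatorname{diag}M}(a)\le1 .$$
This convex set is bounded. It contains every $M$ with $0\preceq M\preceq\Pi/H$, where $\Pi$ projects onto the orthogonal complement of the $q_a$. The ellipsoid method therefore solves (2) to the required accuracy in polynomial time (Grötschel et al., 1988).

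**Algorithm 1** (Martingale filtering)

1. Start with the whole sample.
2. Fit $Q$ to the retained trajectories.
3. Solve (2) and compute the scores (3).
4. If $\nu[\tau]\le C_0\varepsilon R$, output $Q$.
5. Otherwise delete one retained trajectory, chosen with probability proportional to its score, and return to Step 2.

The absolute constant $C_0$ is fixed in the proof of Theorem 3.

## 4 Theoretical Results

The upper bounds use two assumptions.

**Assumption 1.** The data come from a chain $P$ as in Section 2.2, and $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

The transition probabilities are unrestricted. In particular, they may vanish or be arbitrarily small, and the chain need not mix.

**Assumption 2.** For a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C$,
$$N\ge CH^2\varepsilon^{-2}\big(m^2\log(2m/\varepsilon)+\log(1/\delta)\big).$$

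We have not optimized this polynomial.

Write $\nu=G+B$, where $G$ consists of the retained clean trajectories and $B$ of the retained outliers. Then $|B|\le\varepsilon$. The next two theorems hold on one event of probability at least $1-\delta/2$, determined by the sample before contamination. On this event they hold simultaneously for every $\eta\in[\varepsilon,1/2]$ and every retained subset with $|G|\ge1-\eta$.

**Theorem 1.** *Under Assumptions 1 and 2, there is an absolute constant $C_1\ge1$ such that*
$$G[\tau]\le C_1\big(B[\tau]+\eta R\big).$$

Thus, when the total score is large, a constant share of it belongs to outliers. The fitted chain need not be close to $P$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\Gamma_0=\nu[\tau]+\eta R$. Then*
$$d_{\rm TV}(P,Q)\le C\,\Gamma_0\log(2+1/\Gamma_0).$$
*For width one, $d_{\rm TV}(P,Q)\le C\Gamma_0$.*

Theorem 2 justifies the stopping rule. Together, the two theorems give the main result.

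**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 runs in time polynomial in $N$ and $m$. With probability at least $1-\delta$, it outputs a chain $Q$ on the given graph with*
$$d_{\rm TV}(P,Q)\le C\varepsilon\log^2(1/\varepsilon).$$
*For width one, the error is at most $C\varepsilon\log(1/\varepsilon)$.*

The error is optimal up to the logarithmic factors. The width-one case gives the bound of Arulandu et al. (2025), over arbitrary finite alphabets.

**Corollary 1.** *Let $P$ be a distribution on $\{1,\dots,q\}^n$, $n,q\ge2$, that factorizes over the cliques of a known graph of treewidth at most $w$, where $w\ge1$. Under $\varepsilon$-contamination, $P$ can be learned to error $C\varepsilon\log^2(1/\varepsilon)$ with probability $1-\delta$. The time and sample size are $n^{O(w\log q)}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$.*

The output is a chain that supports efficient sampling and evaluation. It need not factorize over the original graph. The corollary applies to a Bayesian network through its moral graph.

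We now turn to general binary Bayesian networks. Here the *size* $m$ is the total number of parent configurations over all nodes. A network is *$\alpha$-regular* if every parent configuration has probability at least $\alpha$ and every conditional probability lies in $[1/4,3/4]$.

An SQ algorithm (Kearns, 1998) adaptively submits functions with values in $[-1,1]$. It receives their expectations under the data distribution $\tilde P$, up to a given tolerance. We call it *$(\varepsilon,\Delta)$-robust* for a class if the following holds. Whenever $d_{\rm TV}(\tilde P,P)\le\varepsilon$ for a member $P$ of the class, it outputs, with probability at least $1/2$, a distribution within $\Delta$ of $P$. The output may be any distribution.

**Theorem 4.** *Fix an integer $K\ge1$ and $\gamma\in(0,1/2)$. There are integers $b$ and $A$, depending only on $K$ and $\gamma$, with the following property. For every $\alpha=2^{-bk}$, $k\ge1$, and every $0<\varepsilon\le\alpha^A$, there are directed acyclic graphs of arbitrarily large size $m\ge1/\varepsilon$ on which no SQ algorithm with $m^K$ queries of tolerance $m^{-K}$ is*
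$$\big(\varepsilon,\ \varepsilon\,\alpha^{-1/2+\gamma}\big)\text{-robust}$$
*for $\alpha$-regular networks.*

The exponent $1/2$ is the one in the upper bound of Cheng and Lin (2021). The loss is computational, since test-based estimators achieve $O(\varepsilon)$ from $\operatorname{poly}(m/\varepsilon)$ samples.

**Corollary 2.** *For every $K$ there is $c>0$ with the following property. For arbitrarily small $\varepsilon$, there are graphs of size $m\ge1/\varepsilon$ on which no SQ algorithm with $m^K$ queries of tolerance $m^{-K}$ is $(\varepsilon,\varepsilon^{1-c})$-robust for all Bayesian networks. The graphs can be taken to have in-degree at most two.*

In particular, no polynomially bounded SQ algorithm achieves $\varepsilon\operatorname{polylog}(1/\varepsilon)$ on all networks of known structure.

## 5 Conclusion

Rare states and long horizons do not obstruct efficient robust learning of Markov chains, or of bounded-treewidth models over a fixed alphabet. In general Bayesian networks, rare parent configurations do obstruct it for SQ algorithms, at essentially the rate that existing methods pay.

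Several questions remain. We do not know the best power of $\log(1/\varepsilon)$ for chains, or the best sample size for an efficient algorithm. Our lower bound uses deletions as well as insertions, so it does not cover purely additive contamination. Finally, the graph is assumed to be known throughout.

---

# Supplementary Material

Section A proves Theorems 1–3, Section B proves Corollary 1, and Section C proves the lower bounds. Section D proves Lemmas 1–3.

## A Proof of Theorems 1–3

For $v\in\mathbb B$, define
$$f_t=\sum_{s\le t}v_{e_s},\qquad F_v^*=\max_t\|f_t\|,\qquad \mu_a=\sum_{e\in E(a)}P_ev_e,\qquad D_v=\sum_t\|\mu_{a_t}\| .$$
Thus $D_v$ is the total drift of the test under the true chain. Let $h(y)=y/\max\{R,\|y\|\}$ and
$$S_v=\sum_t\langle\mathbf u,\,v_{e_t}-\mu_{a_t}\rangle,\qquad \tilde S_v=\sum_t\langle h(f_{t-1}),\,v_{e_t}-\mu_{a_t}\rangle .$$
Let $\hat P$ be the empirical law of the sample before contamination, so that $G\le\hat P$.

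**Lemma 2.** *With probability at least $1-\delta/2$, the following holds for all $v\in\mathbb B$, all $\eta\ge\varepsilon$, and all measures $0\le G\le\hat P$ with $|G|\ge1-\eta$:*
$$G[(F^*_v-R/4)_+]\le G[D_v]+\tfrac18G[(V_v-R)_+]+C\varepsilon,\tag{4}$$
$$\max\{|G[S_v]|,\,|G[\tilde S_v]|\}\le\tfrac18G[(V_v-R)_+]+C\eta R.\tag{5}$$

We work on this event for the rest of the section. For $\lambda>0$, put
$$\kappa_a(\lambda)=\sum_{e\in E(a)}\min\Big\{\frac{(P_e-Q_e)^2}{\lambda^2Q_e},\ \frac{|P_e-Q_e|}{\lambda}\Big\},\qquad \Lambda(x)=\inf\Big\{\lambda>0:\sum_t\kappa_{a_t}(\lambda)\le1\Big\}.$$
When $Q_e=0$, the minimum is taken to be its second entry.

**Lemma 3.** *Any two chains satisfy $d_{\rm TV}(P,Q)\le30\,Q[\min\{\Lambda,1\}]$.*

The proofs below are organized around the largest effect of the outliers on a scalar test. Define
$$\beta=\sup\{B[F_v]:v\in\mathcal V\text{ scalar}\},\qquad\Gamma=\beta+\eta R .$$
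Lemma 4 bounds the behaviour of the clean data in terms of $\Gamma$. Lemma 5 bounds $\Gamma$ in terms of the computed scores.

**Lemma 4.** *For every $v\in\mathcal V$,*
$$G[D_v]+G[(V_v-R)_+]+G[(F_v^*-R/4)_+]\le C\Gamma,\tag{6}$$
$$\big|G[\varphi(F_v^2)-V_v]\big|\le CR\,\Gamma.\tag{7}$$

**Proof of Lemma 4.** Let $d^*$, $u^*$ and $t^*$ be the suprema over $\mathcal V$ of the three terms in (6), in that order. Each is at most $H$. By (4),
$$t^*\le d^*+u^*/8+C\varepsilon .$$
For $v\in\mathcal V$, Lemma 1 gives $v'\in\mathcal V$ with $V_v\le1+2F_{v'}$. Hence $(V_v-R)_+\le2(F_{v'}-R/4)_+$, and
$$u^*\le2t^* .$$

To bound $d^*$, fix $v\in\mathcal V$. Choose unit vectors $\sigma_a$ with $\langle\sigma_a,\mu_a\rangle=\|\mu_a\|$, and put $v''_e=\langle\sigma_{e^-},v_e\rangle$. Then $v''$ is a scalar member of $\mathcal V$, and
$$\sum_tv''_{e_t}=S_{v''}+D_v .$$
The left side has $\nu$-integral zero, by the definition of $Q$ and the centering in (1). Therefore (5) gives
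$$G[D_v]=-B\Big[\sum_tv''_{e_t}\Big]-G[S_{v''}]\le\beta+u^*/8+C\eta R .$$
The three inequalities yield $t^*\le\beta+t^*/2+C\eta R$. This bounds $t^*$, then $u^*$, then $d^*$, by $C\Gamma$, and proves (6).

For (7), let $\rho(y)=\varphi(\|y\|^2)$. This function is convex, and its gradient $2Rh(y)$ is $2$-Lipschitz. Hence
$$0\le\rho(f_t)-\rho(f_{t-1})-2R\langle h(f_{t-1}),v_{e_t}\rangle\le\|v_{e_t}\|^2 .$$
The upper bound is an equality when $F_v^*\le R$. Summing over $t$ gives
$$\big|\varphi(F_v^2)-V_v-2R\tilde S_v\big|\le2RD_v+V_v\mathbf 1\{F_v^*>R\}.$$
The last term is at most $(V_v-R)_++2(F_v^*-R/4)_+$. Integrating against $G$ and applying (5) and (6) proves (7). ∎

**Lemma 5.** *The computed scores satisfy $\Gamma\le C(B[\tau]+\eta R)$.*

**Proof of Lemma 5.** Let $v$ be the computed solution, and let $v'\in\mathcal V$ be scalar. Let $\psi(s)$ be the objective at the Gram matrix $(1-s)M_v+sM_{v'}$, which is feasible for $s\in[0,1]$.

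The function $\varphi'$ is $1$-Lipschitz and $F_v^2,F_{v'}^2\in[0,H^2]$, so $\psi'$ is $H^4$-Lipschitz. Approximate optimality gives
$$s\psi'(0)-H^4s^2/2\le\psi(s)-\psi(0)\le\varepsilon^2/H^4 .$$
Taking $s=\varepsilon/H^4$ shows that $\psi'(0)\le2\varepsilon$. With $\omega=\varphi'(F_v^2)=R/(R+\tau)$, this reads
$$\nu\big[\omega(F_{v'}^2-F_v^2)-V_{v'}+V_v\big]\le2\varepsilon.\tag{8}$$

By concavity, $\omega(F_{v'}^2-F_v^2)\ge\varphi(F_{v'}^2)-\varphi(F_v^2)$. By (7), the contribution of $G$ to (8) is therefore at least $-CR\Gamma$.

For the contribution of $B$, Lemma 1 gives $B[V_{v'}]\le\varepsilon+2\beta$. Also $\omega F_v^2\le R(R+\tau)$. Writing $Y=B[R+\tau]$, we obtain
$$B[\omega F_{v'}^2]\le RY+CR\Gamma,\qquad B[1/\omega]=Y/R .$$
The Cauchy–Schwarz inequality gives $B[F_{v'}]^2\le Y^2+CY\Gamma$. Taking the supremum over $v'$,
$$\beta^2\le Y^2+CY(\beta+\eta R).$$
Hence $\beta\le C(Y+\eta R)$. Since $Y\le\varepsilon R+B[\tau]$, the lemma follows. ∎

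**Proof of Theorem 1.** We have $\tau\le(F_v^*-R/4)_+$, so (6) gives $G[\tau]\le C\Gamma$. Now apply Lemma 5. ∎

**Proof of Theorem 2.** We show that
$$Q(\Lambda>\lambda)\le C\Gamma/\lambda\qquad\text{for }0<\lambda\le1.\tag{9}$$
The construction is a form of the equilibrium-measure argument in the potential theory of Markov chains (cf. Benjamini et al., 1995).

Fix $\lambda$ and write $\kappa_a=\kappa_a(\lambda)$. Set $U=0$ on the last layer and work backwards. At state $a$, let $w_a$ be the largest number in $[0,1]$ for which
$$U(a):=w_a\kappa_a+\sum_{e\in E(a)}Q_eU(e^+)\le1 .$$
Such a number exists because $U\le1$ on the next layer. If $w_a<1$, then $U(a)=1$. Put $g_e=w_{e^-}\kappa_{e^-}$. Then $0\le g_e\le1$ and $U_g=U$.

Let $c_e$ be $(P_e-Q_e)/(\lambda Q_e)$ clipped to $[-1,1]$, with $c_e=1$ when $Q_e=0$. Comparing term by term,
$$\sum_{e\in E(a)}(P_e-Q_e)c_e=\lambda\kappa_a,\qquad\sum_{e\in E(a)}Q_ec_e^2\le\kappa_a .$$
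For $e\in E(a)$, define
$$v_e=\frac{w_a}2\Big(c_e-\sum_{e'\in E(a)}Q_{e'}c_{e'}\Big).$$
This scalar family is centered and bounded by one. It also satisfies $\sum_{e\in E(a)}Q_ev_e^2\le w_a\kappa_a$. Hence $v\in\mathcal V$.

Its drift is $D_v=\frac\lambda2\sum_tg_{e_t}$. Applying (6) to $G$ and Lemma 1 to $B$,
$$|\nu|\,U(o)=\nu\Big[\sum_tg_{e_t}\Big]\le\frac{2G[D_v]}\lambda+\varepsilon+2\beta\le\frac{C\Gamma}\lambda .$$

If $\Lambda(x)>\lambda$, then $\sum_t\kappa_{a_t}>1$. In that case either $\sum_tg_{e_t}>1$, or $x$ visits a state with $U=1$. The first event has $Q$-probability at most $U(o)$, by Markov's inequality. So does the second, because $U(a_t)$ is a nonnegative supermartingale under $Q$. Since $|\nu|\ge1/2$, this proves (9).

Lemma 5 gives $\Gamma\le C\Gamma_0$. By Lemma 3 and (9),
$$d_{\rm TV}(P,Q)\le30\int_0^1\min\{1,C\Gamma_0/\lambda\}\,d\lambda\le C\Gamma_0\log(2+1/\Gamma_0).$$
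For width one, $\Lambda$ is constant. Then (9) forces $\min\{\Lambda,1\}\le C\Gamma_0$, and Lemma 3 gives the second claim. ∎

**Proof of Theorem 3.** Set
$$\eta=(4C_1+6)\varepsilon,\qquad C_0=2C_1(4C_1+6),\qquad n_0=\lceil4(C_1+1)\varepsilon N\rceil .$$
Choose $\varepsilon_0$ so that $\eta\le1/2$. As long as at most $n_0$ trajectories have been deleted, $|G|\ge1-\eta$.

If the algorithm does not stop at such a step, then $C_1\eta R<\nu[\tau]/2$. Theorem 1 gives
$$\nu[\tau]\le(C_1+1)B[\tau]+\nu[\tau]/2 .$$
So, conditionally on the past, the next deletion removes an outlier with probability at least $p_0=1/(2C_1+2)$. Call this a success.

If the algorithm stops before $n_0$ deletions, complete the sequence of trials with independent coins of bias $p_0$. The number of successes stochastically dominates a binomial variable with mean $n_0p_0\ge2\varepsilon N$. By the Chernoff bound, it exceeds $\varepsilon N$ except with probability $e^{-\varepsilon N/4}\le\delta/2$.

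There are at most $\varepsilon N$ outliers, so on this event the algorithm stops before $n_0$ deletions. At that point $\Gamma_0\le C\varepsilon R$, and Theorem 2 gives both error bounds. The algorithm always solves at most $N+1$ convex programs. ∎

## B Proof of Corollary 1

We use the standard conversion from treewidth to pathwidth. Every $n'$-vertex graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of size at most $n'/2$ (Robertson and Seymour, 1986). Exhaustive search finds such a set in time $n^{w+O(1)}$.

Order the vertices by listing this separator first and then each component, ordered recursively. Let $I_t$ be the set of vertices among the first $t$ that have a neighbour after position $t$.

Each subgraph in the recursion occupies an interval of the order. A vertex of its separator has no later neighbour outside that interval. Hence $I_t$ lies in the separators of those subgraphs whose intervals contain $t$, and
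$$|I_t|\le(w+1)(1+\log_2n).$$

By the factorization, $X_{t+1}$ is conditionally independent of $X_1,\dots,X_t$ given $X_{I_t}$. Moreover $I_{t+1}\subseteq I_t\cup\{t+1\}$. Take the values of $X_{I_t}$ as the states of layer $t$, with one outgoing edge for each value of $X_{t+1}$.

Trajectories then correspond bijectively to configurations, and $P$ is a chain with
$$m\le nq^{1+(w+1)(1+\log_2n)}$$
edges. Theorem 3 completes the proof. ∎

## C Proof of Theorem 4 and Corollary 2

The construction biases a hidden set of nodes. The adversary cancels every low-order trace of this bias by modifying the rare samples on which many hidden nodes are active together.

**Proof of Theorem 4.** Set
$$b=\lceil(160K+4)/\gamma\rceil,\qquad r=2^b,\qquad p=1/r,\qquad A=r+2,\qquad J=40Kk .$$
Then $\alpha=p^k$. Let $\lambda=\varepsilon\,16^{-J}\alpha^{-1/2}$, and let $d\ge1/\varepsilon$ be any integer.

*Step 1: the networks.* For each $(l,i)\in[k]\times[d]$, there is a *group* of $b$ independent fair bits without parents. Let $z_{l,i}$ be the indicator that all its bits equal one.

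For each $a\in[d]^k$, there is a node $Y_a\in\{\pm1\}$ whose parents are the bits of the groups $(l,a_l)$, $l\in[k]$. Put $z_a=\prod_lz_{l,a_l}$. The size is $m=dkb+d^k/\alpha$, so $d\le m\le d^{3k}$.

Let $W=W_1\times\dots\times W_k$, where each $W_l$ is an $r$-element subset of $[d]$. Define $P_W$ by
$$\mathbb E[Y_a\mid\text{parents}]=\lambda z_a\mathbf 1\{a\in W\}.$$
This network is $\alpha$-regular. Let $\mathcal H_W=\{(l,i):i\in W_l\}$ be its set of hidden groups. Below, densities, norms and inner products refer to the uniform law $P_0$.

Put $S_W=\sum_{a\in W}z_aY_a$. The density of $P_W$ is $\prod_{a\in W}(1+\lambda z_aY_a)$, and $|W|=1/\alpha$. Since $\lambda/\alpha\le1$,
$$\Big|\frac{dP_W}{dP_0}-1-\lambda S_W\Big|\le(\lambda/\alpha)^2\le\varepsilon^2\alpha^{-3}\le\varepsilon.\tag{10}$$

A nonempty sum of independent signs has mean absolute value at least one. Hence
$$\|S_W\|_1\ge\big(1-(1-p)^r\big)^k\ge2^{-k}.$$
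Let $\Delta=\varepsilon\alpha^{-1/2+\gamma}$, so $\Delta\ge\varepsilon$. The choice of $b$ gives $\lambda2^{-k}\ge8\Delta$. By (10),
$$d_{\rm TV}(P_W,P_0)\ge(\lambda2^{-k}-\varepsilon)/2>2\Delta.\tag{11}$$

*Step 2: the contamination.* For a group $g$, let $\chi_g=(z_g-p)/(p(1-p))$. For $q\in[1/2,1]$, let
$$L_q=\prod_{g\in\mathcal H_W}\big(1+(q-p)\chi_g\big).$$
This is the density under which the hidden indicators are independent with mean $q$. In particular,
$$\|L_qS_W\|_1\le\big(P_0[L_qS_W^2]\big)^{1/2}=(qr)^{k/2}.$$

Take the nodes $q_j=\frac12+\frac j{2J}$ for $j\in[J]$, and the Lagrange coefficients $c_j=\prod_{i\ne j}(p-q_i)/(q_j-q_i)$. They satisfy
$$\sum_jc_j(q_j-p)^i=\mathbf 1\{i=0\}\quad(0\le i<J),\qquad\sum_j|c_j|\le\frac{(4J)^{J-1}}{(J-1)!}\le11^J.\tag{12}$$
Define
$$\Psi_W=S_W-\sum_jc_j(p/q_j)^kL_{q_j}S_W .$$
Using $pr=1$, $q_j\ge1/2$ and $k\le J$, we get
$$\|\Psi_W-S_W\|_1\le11^J(2p)^{k/2}\le16^J\sqrt\alpha=\varepsilon/\lambda.\tag{13}$$

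Next, $L_q\le\alpha^{-r}$ and $|S_W|\le1/\alpha$, so $|\Psi_W|\le16^J\alpha^{-r-1}$. Since $\varepsilon\le\alpha^{r+2}$, it follows that $|\lambda\Psi_W|\le1$. Also $\Psi_W$ has mean zero, because it is linear in the $Y_a$.

Thus $1+\lambda\Psi_W$ is the density of a distribution $\tilde P_W$. By (10) and (13),
$$d_{\rm TV}(\tilde P_W,P_W)\le\varepsilon .$$

*Step 3: orthogonality.* Identify $a\in W$ with its $k$ groups, and write $\chi_I=\prod_{g\in I}\chi_g$. Then
$$(p/q)^kL_qz_a=z_a\sum_{I\subseteq\mathcal H_W\setminus a}(q-p)^{|I|}\chi_I .$$
By (12), $\Psi_W$ is a linear combination of functions $Y_az_a\chi_I$ with $I\subseteq\mathcal H_W\setminus a$ and $|I|\ge J$. Functions of this form with distinct pairs $(a,I)$ are orthogonal. Hence
$$\langle\Psi_W,\Psi_{W'}\rangle=0\quad\text{unless}\quad|\mathcal H_W\cap\mathcal H_{W'}|\ge J .$$

For independent uniformly chosen $W$ and $W'$, such an overlap has probability at most $2^{rk}(r/d)^J$. For any query $\phi$, the Cauchy–Schwarz inequality gives
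$$\mathbb E_W\langle\phi,\lambda\Psi_W\rangle^2
=\big\langle\phi\otimes\phi,\ \mathbb E_W(\lambda\Psi_W)^{\otimes2}\big\rangle
\le\big(\mathbb E_{W,W'}\langle\lambda\Psi_W,\lambda\Psi_{W'}\rangle^2\big)^{1/2}
\le2^{rk/2}(r/d)^{J/2}.$$
Since $d\ge\alpha^{-r-2}\ge100\max\{r^2,2^{rk}\}$, the right side is at most $\frac1{10}d^{1/2-10Kk}$.

*Step 4: the query bound.* Fix the algorithm's randomness and answer every query by its expectation under $P_0$. The queries and the output $Q$ are then independent of $W$.

By Markov's inequality and a union bound, these answers are all valid for $\tilde P_W$, except with probability at most
$$m^{3K}\cdot\tfrac1{10}d^{1/2-10Kk}\le\tfrac1{10}$$
over $W$.

Suppose $W_1\cap W_1'=\emptyset$. Under $P_{W'}$, the parent bits and $(Y_a)_{a\in W}$ are jointly uniform. The density of $P_W$ depends only on these variables. So (11) gives $d_{\rm TV}(P_W,P_{W'})>2\Delta$.

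Consequently, the sets $W$ with $d_{\rm TV}(Q,P_W)\le\Delta$ have pairwise intersecting first factors. Their total probability is at most $r^2/d\le1/100$.

Averaging over the algorithm's randomness, there are a set $W$ and a valid oracle for which the algorithm succeeds with probability at most $0.11$. ∎

**Proof of Corollary 2.** Apply Theorem 4 with $\gamma=1/4$ and $\varepsilon=\alpha^A$, and put $c=1/(4A)$.

To obtain in-degree two, compute each $z_a$ by deterministic binary AND nodes and make it the only parent of $Y_a$. Extend $P_0$, $P_W$ and $\tilde P_W$ to these nodes deterministically. Distances are unchanged, and each query remains a function of the original variables. The size is still between $d$ and $d^{3k}$, so the same proof applies. ∎

## D Proof of Supporting Lemmas

**Proof of Lemma 1.** Put
$$v'_e=\tfrac12\big(g_e+U_g(e^+)-U_g(e^-)\big).$$
This family is centered under $Q$, and $|v'_e|\le1$. Telescoping gives
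$$\sum_tg_{e_t}=U_g(o)+2\sum_tv'_{e_t},$$
which implies the stated inequality.

It remains to bound $U_{|v'|^2}$. Start the chain $Q$ at $a$, and let $Z$ be the sum of $g$ along its path. Martingale increments are orthogonal, so $U_{|v'|^2}(a)=\operatorname{Var}(Z)/4$. By the Markov property,
$$\mathbb EZ^2=\mathbb E\sum_tg_{e_t}\big(g_{e_t}+2U_g(e_t^+)\big)\le3U_g(a)\le3 .$$
Hence $v'\in\mathcal V$. ∎

**Proof of Lemma 2.** Fix $v\in\mathbb B$ and drop the subscript $v$. Write $V_t$ and $D_t$ for partial sums, and let $\theta=1/16$.

*Step 1: tail bounds under $P$.* We use the hyperbolic cosine method of Pinelis (1994). The function $\Xi(y)=\cosh\|y\|$ satisfies
$$\|\nabla\Xi\|\le\Xi,\qquad\nabla^2\Xi\preceq\Xi\cdot I,\qquad\Xi(y+z)\le e^{\|z\|}\Xi(y).$$
Let $\|z\|\le1/2$ and $u=\langle\nabla\Xi(y),z\rangle/\Xi(y)$, so that $|u|\le1/2$. Taylor's formula gives
$$\Xi(y+z)\le\Xi(y)(1+u+\|z\|^2)\le\Xi(y)(1+u)e^{2\|z\|^2}.$$
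Take $y=\theta f_{t-1}$ and $z=\theta v_{e_t}$. The conditional mean of $u$ is at most $\theta\|\mu_{a_t}\|$. Hence $\Xi(\theta f_t)\exp(-2\theta^2V_t-\theta D_t)$ is a supermartingale starting at one. The maximal inequality gives
$$P(F^*>D+V/8+16s)\le2e^{-s}\qquad(s\ge0).\tag{14}$$

Now let $(h_t)$ be predictable with $\|h_t\|\le1$, and put $S^h=\sum_t\langle h_t,v_{e_t}-\mu_{a_t}\rangle$. Apply $e^{z-2z^2}\le1+z$ to $z=\pm\theta\langle h_t,v_{e_t}\rangle$. The same supermartingale argument gives
$$P\Big(|S^h|>\tfrac18\sum_t\|h_t\|^2\|v_{e_t}\|^2+16s\Big)\le2e^{-s}.\tag{15}$$

*Step 2: splitting the martingales.* Take $h_t=\mathbf u$ or $h_t=h(f_{t-1})$. Write $S^h=S'+S''$, where $S'$ collects the terms with $V_{t-1}\le2R$. This condition is predictable, so $P[S']=0$.

Over the terms of $S'$, the values $\|v_{e_t}\|^2$ sum to at most $2R+1$. Over the terms of $S''$, they sum to at most $(V-2R)_+$. Moreover $S''=0$ unless $V>2R$. Define
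$$Z=(F^*-D-V/8-R/16)_+,\qquad Z'=(|S'|-R)_+,\qquad Z''=\big(|S''|-\tfrac18(V-R)_+\big)_+ .$$
Integrating (14) and (15) over $s\ge R/256\ge\log(1/\varepsilon)$ shows that each of $Z,Z',Z''$ has $P$-mean at most $32\varepsilon$.

*Step 3: uniformity.* Take a net of $\mathbb B$ of radius $\varepsilon/H^2$ in the metric $\max_e\|v_e-v'_e\|$. It can be chosen with at most $(3H^2/\varepsilon)^{m^2}$ points.

The functions $Z,Z',Z'',S'$ are bounded by $2H$ in absolute value. By Hoeffding's inequality and Assumption 2, with probability at least $1-\delta/2$ their $\hat P$-means are within $\varepsilon$ of their $P$-means. This holds simultaneously for all net points and both choices of $(h_t)$.

At a net point, (4) follows from
$$(F^*-R/4)_+\le D+\tfrac18(V-R)_++Z .$$
Inequality (5) follows from
$$|G[S']|\le|\hat P[S']|+(\hat P-G)[|S'|]\le\varepsilon+\eta R+33\varepsilon,$$
$$|G[S'']|\le\tfrac18G[(V-R)_+]+33\varepsilon .$$

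Finally, on every trajectory, each of $F_v^*,D_v,V_v,S_v,\tilde S_v$ is $4H^2$-Lipschitz in $v$. So (4) and (5) extend to all of $\mathbb B$ at an additional cost of $C\varepsilon$. ∎

**Proof of Lemma 3.** The argument is in the spirit of the predictable bounds of Kabanov et al. (1986). For edges with $Q_e>0$, let $\xi_e=P_e/Q_e-1$. Let $L=\prod_t(1+\xi_{e_t})$ be the likelihood ratio. Then
$$d_{\rm TV}(P,Q)=Q[(1-L)_+]=3\int_0^{1/3}Q(L<1-3\lambda)\,d\lambda .$$

Define
$$\sigma_a(\lambda)=\sum_{e\in E(a),\,Q_e>0}Q_e\min\{\xi_e^2/\lambda^2,1\},\qquad\pi(\lambda)=Q\Big[\min\Big\{1,\sum_t\sigma_{a_t}(\lambda)\Big\}\Big].$$
Note that $\sigma_a(\lambda)\le\kappa_a(\lambda)$.

Fix $\lambda\le1/3$. Put $\bar\xi_e=\xi_e\mathbf 1\{|\xi_e|\le\lambda\}$, and let $\bar\mu_a$ be the mean of $\bar\xi_e$ under $Q$ at state $a$. Since $\sum_{e\in E(a)}(P_e-Q_e)=0$, we have $|\bar\mu_a|\le\lambda\kappa_a(\lambda)$.

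The indicators $I_t=\mathbf 1\{\sum_{s\le t}\kappa_{a_s}(\lambda)\le1\}$ are predictable, and $Q[\sum_tI_t\sigma_{a_t}(\lambda)]\le\pi(\lambda)$. Each of the following events therefore has probability at most $\pi(\lambda)$:

- $I_t=1$ and $|\xi_{e_t}|>\lambda$ for some $t$, by the union bound;
- $\sum_tI_t\bar\xi_{e_t}^2>\lambda$, by Markov's inequality;
- $\sum_tI_t(\bar\xi_{e_t}-\bar\mu_{a_t})<-\lambda$, by Chebyshev's inequality.

Suppose none of them occurs and $\Lambda\le\lambda$. Then every $I_t$ equals one, and
$$\log L\ge\sum_t(\xi_{e_t}-\xi_{e_t}^2)\ge-3\lambda .$$
So $L\ge1-3\lambda$. It follows that
$$Q(L<1-3\lambda)\le Q(\Lambda>\lambda)+3\pi(\lambda).\tag{16}$$

For $\Lambda>0$, direct integration gives
$$\int_\Lambda^\infty\min\{\xi^2/\lambda^2,1\}\,d\lambda\le2\Lambda\min\{\xi^2/\Lambda^2,|\xi|/\Lambda\}.$$
Hence $\int_\Lambda^\infty\sum_t\sigma_{a_t}(\lambda)\,d\lambda\le2\Lambda$. This also holds when $\Lambda=0$, since every $\sigma_{a_t}$ then vanishes. Therefore
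$$\int_0^1\pi(\lambda)\,d\lambda\le3\,Q[\min\{\Lambda,1\}].$$
Integrating (16) now gives $d_{\rm TV}(P,Q)\le30\,Q[\min\{\Lambda,1\}]$. ∎
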